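# The cycle lengths of the Newton-min algorithm: every finite set of integers larger than two occurs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nondegenerate matrix $M$ is known to be a **P**-matrix if and only if, for every $q$, the Newton-min algorithm has no cycle of length 2 on the linear complementarity problem $0\le x\perp(Mx+q)\ge0$. We show that, for **P**-matrices, this is the only restriction on the cycle lengths. For every finite set $K$ of integers larger than 2, there is a symmetric positive definite matrix whose cycle lengths, as $q$ ranges over all vectors, are exactly the elements of $K$. One can even prescribe which lengths coexist: any nonempty finite family of such sets that is closed under taking subsets is the family of the sets of lengths observed at a single $q$. These properties survive small perturbations of the matrix, whose order is a multiple of the prescribed lengths. As a consequence, no cycle length can be omitted when one describes the matrices for which the algorithm always converges.

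**Keywords:** cycle, linear complementarity problem, **NM**-matrix, Newton-min algorithm, **P**-matrix, primal-dual active set method, symmetric positive definite matrix.

**AMS Subject Classification (2010):** 15B99, 49M15, 65K15, 90C33.

**Table of contents**

1. Introduction
2. A ring of cells
3. Oscillation of a pair of variables
4. Every cycle is a train
5. Prescribing the lengths

## 1 Introduction

Ben Gharbia and Gilbert [3; 2013], [4; 2018] proved that a nondegenerate matrix is a **P**-matrix exactly when the Newton-min algorithm never cycles between two distinct points. Longer cycles remain possible [2; 2012], and one may wonder whether they also obey some law. For a continuous map of a compact interval, the presence of one period forces that of others [14; 1964], and excluding period 2 ensures convergence [5; 1955]. An analogous law for the Newton-min algorithm could reduce its global convergence to the exclusion of a few lengths. The goal of this paper is to determine all the laws of this kind for **P**-matrices.

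Let us fix the setting. Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the *linear complementarity problem* [6] consists in finding $x\in\mathbb R^n$ such that
$$\mathrm{LCP}(M,q):\qquad 0\le x\perp(Mx+q)\ge0 .$$
The matrix $M$ is *nondegenerate* if its principal minors are nonzero, and is a **P**-*matrix* if they are positive. For a nondegenerate $M$ and an index set $I$, the *node* $x^{(I)}$ is defined by $x^{(I)}_{I^c}=0$ and $(Mx^{(I)}+q)_I=0$. The *Newton-min algorithm* is the iteration
$$x^+=x^{(\mathcal S(x))},\qquad \mathcal S(x):=\{i:x_i>(Mx+q)_i\}.$$
For symmetric positive definite $M$, it is the primal-dual active set method for convex quadratic optimization on the nonnegative orthant [10].

**Definition 1.1 (cycle lengths)** A *cycle of length $k\ge2$* is formed of $k$ distinct points that the algorithm visits periodically. We denote by $\operatorname{Per}(M,q)$ the set of the lengths of the cycles on $\mathrm{LCP}(M,q)$ and set
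$$\operatorname{Per}(M):=\bigcup_{q\in\mathbb R^n}\operatorname{Per}(M,q).\qquad\square$$

These sets are finite, since there are finitely many nodes. The algorithm converges for every $q$ and every initial point if and only if $\operatorname{Per}(M)=\varnothing$; the class of these nondegenerate matrices is denoted by **NM**. Theorem 4.2 of [4] states that a nondegenerate $M$ is a **P**-matrix if and only if $2\notin\operatorname{Per}(M)$.

We prove that *every* finite subset of $\{3,4,\dots\}$ is of the form $\operatorname{Per}(M)$ with $M$ symmetric positive definite. We also prescribe the way $\operatorname{Per}(M,q)$ varies with $q$ (theorem 5.2 and corollary 5.3). For example, one such matrix has cycles of lengths 3 and 4, both present for some $q$, and no other length, not even 12. Another one has only cycles of length 1000. The matrices that we construct are badly conditioned, and their order is a multiple of all the prescribed lengths.

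Many examples of cycling are available. Stickney and Watson [15; 1978] found a cyclic pivoting digraph in dimension 3, and cyclic matrices are used in [11, 8, 2] to trap pivoting rules or the Newton-min algorithm. A symmetric positive definite example can be found in [7]. For absolute value equations, Griewank, Bernt, Radons, and Streubel [9; proposition 7.7] obtain a cycle of any length $s>2$ from a cyclic Toeplitz matrix of order $s$. These examples exhibit a cycle for a chosen $q$. Conversely, convergence conditions such as those of [1, 10, 9, 13] exclude all the cycles. Our problem requires both kinds of argument at once: some cycles must be produced, and all the others must be excluded for every $q$.

As in [2, 9, 11], our cycles consist of wrong signs travelling around a ring. We tune the ring so that the oscillation of the iterates can only just avoid decreasing along it. The oscillation estimates, which are akin to the $\ell_\infty$ arguments of [9, 13], must then be almost equalities. This forces every cycle, for every $q$, to be a train of isolated tokens. Weak couplings then select the trains that survive. Symmetry is obtained by geometric scaling, a device familiar from the simulation of directed networks by symmetric ones [12].

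The paper is organized as follows. Section 2 constructs the matrix. Section 3 studies its basic component, a strongly coupled pair of variables. Section 4 describes all its cycles, and section 5 proves the main result.

We write $\mathbf 1_E$ for the indicator function of a set $E$ and $\operatorname{osc}\varphi:=\max\varphi-\min\varphi$ for the oscillation of a periodic real sequence $\varphi$.

## 2 A ring of cells

Throughout the paper, the following data are fixed:

- finite subsets $F_1,\dots,F_r$ of $\{3,4,\dots\}$, with $r\ge1$;
- a positive common multiple $N$ of 3 and of all their elements;
- a multiple $n=3m$ of $N$ such that $n\ge N+r+7$ (hence $m\ge4$).

We set $\chi:=0$ if $3\in F_1\cup\dots\cup F_r$ and $\chi:=1$ otherwise, and denote by $\mathcal D$ the set of the divisors $k\ge3$ of $N$.

A *train* is a nonempty periodic subset of $\mathbb Z$ whose distinct elements are at distance at least 3. A *score* is a function of $E\subset\mathbb Z$ of the form
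$$\psi(E)=\theta_0+\sum_{d=3}^N\theta_d\,\mathbf 1_E(d).$$

**Lemma 2.1 (scores)** *There are scores $\psi^0,\dots,\psi^r$, with $\theta_0=0$ except for $\psi^0$, such that*

*(a) for $k\in\mathcal D$ and $l\ge1$: $\psi^0(k\mathbb Z)=r-\frac12$, $\psi^l(k\mathbb Z)=0$ if $k\in F_l$, and $\psi^l(k\mathbb Z)=-1$ if $k\notin F_l$,*

*(b) if a train $X$ is not a translate of some $k\mathbb Z$ with $k\in\mathcal D$, then*
$$\sum_{l=0}^r\min_{t\in X}\psi^l(X-t)\le-1 .$$

PROOF. The matrix $(\mathbf 1_{k\mathbb Z}(d))_{k,d\in\mathcal D}$ is triangular with unit diagonal. Hence one can find $\psi^1,\dots,\psi^r$ satisfying (a), with coefficients supported in $\mathcal D$. Let $\kappa$ be the sum of the absolute values of all these coefficients and $W:=r+\kappa+1$. Define
$$\psi^0(E):=r-\tfrac12+(2^N+1)W\,(\mathbf 1_E(N)-1)+W\sigma(E),$$
$$\sigma(E):=\sum_{3\le d<N/2}2^d\,(\mathbf 1_E(d)-\mathbf 1_E(N-d)).$$
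Then (a) holds. For (b), it suffices to find $t\in X$ with $\psi^0(X-t)\le r-W$.

If $t+N\notin X$ for some $t\in X$, this $t$ is suitable, since $\sigma<2^N$. Otherwise $X+N=X$, by periodicity. The integers $\sigma(X-t)$ then sum to zero over the elements $t$ of $X$ modulo $N$, because the differences $d$ and $-d$ occur equally often in $X$. So either one of them is at most $-1$, and we are done, or they all vanish.

In the latter case, since the powers $2^d$ are distinct, $t+d\in X$ is equivalent to $t-d\in X$ for $t\in X$ and $3\le d<N/2$. This equivalence is trivial for $d\in\{1,2,N/2\}$, so that $X$ is symmetric about each of its elements. Its consecutive gaps are then equal, and $X$ is a translate of $k\mathbb Z$ with $k\in\mathcal D$. This was excluded. $\square$

From now on, the indices are $0,\dots,n-1$, taken modulo $n$. They are grouped in $m$ *cells*: for $c$ modulo $m$, cell $c$ is formed of
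$$z_c:=3c-1,\qquad a_c:=3c,\qquad b_c:=3c+1 .$$
We attach the scores to consecutive links $j\to j+1$ of this ring. Let $j_0:=N+3$. Set $\psi_j:=\psi^{j-j_0}$ for $j_0\le j\le j_0+r$ and $\psi_j:=0$ for the other $j$. Denote by $\theta_{j,d}$ the coefficients of $\psi_j$, with $\theta_{j,d}:=0$ for $d>N$. Define the matrix $C$ by
$$C_{j_0+1,j_0}:=\theta_{j_0,0},\qquad C_{ip}:=-\sum_{j\ge i}\theta_{j,j-p}\quad(0\le p\le i-3\le n-4),$$
its other entries being zero. The nonzero entries of $C$ lie in the rows $6,\dots,n-4$ and the columns $3,\dots,n-4$. Moreover,
$$C_{j+1,p}-C_{jp}=\theta_{j,j-p}\qquad(p\le j-3).\tag{2.1}$$

Let $\varepsilon>0$ be a small parameter. Set
$$L_c:=\varepsilon^{-3}\ \text{ and }\ \varepsilon_c:=\varepsilon\quad(c\ne0),\qquad L_0:=\varepsilon^{-3(n-1)},\qquad\varepsilon_0:=0,$$
as well as $\chi_1:=\chi$ and $\chi_c:=0$ for $c\ne1$. The matrix $A^0$ has unit diagonal, and its other entries are zero except for
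$$A^0_{j+1,j}=1,\quad A^0_{z_c,a_c}=-L_c,\quad A^0_{z_{c+1},a_c}=\tfrac12,\quad A^0_{b_c,z_c}=\varepsilon_c,\quad A^0_{z_{c+1},z_c}=\chi_c\varepsilon .$$

**Definition 2.2 (model matrix, orbit)** A *model matrix* is a matrix $A=A^0+\varepsilon^2C+\Gamma$ with $|\Gamma_{ip}|\le3\varepsilon^3$ for all $i$ and $p$. An *orbit* of $(A,q)$ is a periodic sequence $(J(t),x(t))_{t\in\mathbb Z}$ of index sets and vectors, with $x$ nonconstant, such that $u:=x-(Ax+q)$ satisfies
$$x_j(t)=u_j(t)\ \text{ if }j\in J(t),\qquad x_j(t)=0\ \text{ if }j\notin J(t),\tag{2.2a}$$
$$u_j(t)\ge0\ \text{ if }j\in J(t+1),\qquad u_j(t)\le0\ \text{ if }j\notin J(t+1).\tag{2.2b}$$
Its *period* is the least period of $J(\cdot)$. It is *strict* if no $u_j(t)$ vanishes. $\square$

Condition (2.2a) says that $x(t)$ is the node associated with $J(t)$. Condition (2.2b) is the Newton-min rule, with ties broken arbitrarily. Constants in $O(\cdot)$, and the meaning of "$\varepsilon$ small", will depend only on $n$ and the scores. In particular they do not depend on $\Gamma$, $q$, or the orbit.

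Let $\mathcal A:=\{a_0,\dots,a_{m-1}\}$ and let $\mathcal B$ be its complement.

**Proposition 2.3 (symmetrization)** *For $\varepsilon$ small, there are a symmetric positive definite matrix $M$ and a neighborhood $\mathcal U$ of $M$ in $\mathbb R^{n\times n}$ with the following property. Every $M'\in\mathcal U$ is a **P**-matrix, with which one can associate a model matrix $A$ and a linear bijection $q\mapsto q'$ of $\mathbb R^n$ such that*

*(a) a cycle of length $k$ on $\mathrm{LCP}(M',q')$, with index sets $I(t)$, gives an orbit of $(A,q)$ of period $k$, with index sets $J(t)=I(t)\,\triangle\,\mathcal A$,*

*(b) a strict orbit of $(A,q)$ of period $k$ gives a cycle of length $k$ on $\mathrm{LCP}(M',q')$.*

PROOF. Let $\delta:=\varepsilon^3$ and let $\pi$ be the permutation of $\{0,\dots,n-1\}$ that exchanges $z_c$ and $a_c$ for every $c\ne0$. Let $\Lambda$ be obtained from $A^0+\varepsilon^2C$ by deleting the diagonal and the entries $(a_c,z_c)$. By inspection, $\Lambda_{ip}\ne0$ implies $\pi(i)>\pi(p)$; for $i\ge p+3$, this follows from $|\pi(j)-j|\le1$.

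Let $s_j:=-1$ on $\mathcal A$ and $s_j:=1$ on $\mathcal B$. Define $\hat A:=I+\Lambda+U$, where
$$U_{pi}:=s_is_p\,\delta^{\pi(i)-\pi(p)}\Lambda_{ip}.$$
The choice of $L_c$ gives $U_{a_c,z_c}=1$, and the other entries of $U$ are at most $2\delta$ in absolute value. Hence $\hat A$ and all nearby matrices are model matrices.

With $D:=\operatorname{Diag}(\delta^{\pi(j)})$ and the partition $(\mathcal A,\mathcal B)$, one has
$$D\hat A=\begin{pmatrix}S_1&-G^{\mathsf T}\\G&S_2\end{pmatrix},$$
with $S_1$ and $S_2$ symmetric. The large entries $-L_c$ only contribute to $G$. Once scaled to unit diagonal, $S_1$ and $S_2$ have off-diagonal entries $O(\sqrt\delta)$, so that they are positive definite. The principal pivot transform [6] of $D\hat A$ on $\mathcal A$ is
$$M:=\begin{pmatrix}S_1^{-1}&S_1^{-1}G^{\mathsf T}\\GS_1^{-1}&S_2+GS_1^{-1}G^{\mathsf T}\end{pmatrix},$$
which is symmetric positive definite.

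This transform is a continuous involution. So any $M'$ close to $M$ is a **P**-matrix and is the transform of $DA$ for some model matrix $A$. The relation $w=Ax+q$ is then equivalent to $w'=M'x'+q'$, where
$$x':=((Dw)_{\mathcal A},x_{\mathcal B}),\qquad w':=(x_{\mathcal A},(Dw)_{\mathcal B}),$$
and $q'$ depends linearly and bijectively on $q$. The node associated with $I$ corresponds to the node associated with $I\triangle\mathcal A$. At a node, $x'_j-w'_j$ has the sign of $s_ju_j$.

Along a run, take $I(t):=\mathcal S(x'(t-1))$. Then $I(t)$ determines $x'(t)$, which determines $I(t+1)$, so that these two sequences have the same least period. Claims (a) and (b) follow. $\square$

Along an orbit, with $\Delta:=\varepsilon^2C+\Gamma$, the definition of $u$ reads
$$u_{z_c}=e_c+L_cx_{a_c},\qquad u_{a_c}=-Q_c-x_{z_c},\tag{2.3a}$$
$$u_{b_c}=-q_{b_c}-x_{a_c}-\varepsilon_cx_{z_c}-(\Delta x)_{b_c},\tag{2.3b}$$
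where we have introduced the periodic sequences
$$Q_c:=q_{a_c}+(\Delta x)_{a_c},\tag{2.3c}$$
$$e_{c+1}:=-q_{z_{c+1}}-x_{b_c}-\tfrac12x_{a_c}-\chi_c\varepsilon x_{z_c}-(\Delta x)_{z_{c+1}}.\tag{2.3d}$$

## 3 Oscillation of a pair of variables

In this section we consider one pair $(z_c,a_c)$ along an orbit and drop the subscript $c$. The *state* of the pair at time $t$ is $J(t)\cap\{z,a\}$. Set
$$\omega:=\operatorname{osc}Q+\frac{\operatorname{osc}e}{L}.$$
The next lemma says that the pair transmits almost nothing of its input $e$, unless it emits pulses of height about $|Q|$. This height is limited by the oscillation of the input.

**Lemma 3.1 (pulses)** *The following properties hold, with absolute constants.*

*(a) If the state is $\{z\}$ at time $t+1$ and $\{a\}$ at time $t'+1$, then $e(t)-e(t')\ge|Q(0)|-\omega$.*

*(b) Either $\operatorname{osc}x_a=O(\omega)$, or both states $\{z\}$ and $\{a\}$ occur. In the second case, $|e|\le\operatorname{osc}e$, $x_a=-Q(0)+O(\omega)$ in the state $\{a\}$, and $x_a=O(\omega)$ in the other states.*

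*(c) $\operatorname{osc}x_a\le\operatorname{osc}e+O(\omega)$ and $\operatorname{osc}x_z\le3\operatorname{osc}e+O(\omega)$.*

PROOF. Let $f:=(e-LQ)/(1+L)$ and $g:=e+Q$, so that
$$Q=\frac g{1+L}-f,\qquad e=f+\frac{Lg}{1+L}.$$
The oscillations of $Q$, $f$, and $g/(1+L)$ are at most $\omega$. Solving (2.2a) and (2.3a) gives the following table.

| state | $(x_z,x_a)$ | $(u_z,u_a)$ |
|---|---|---|
| $\varnothing$ | $(0,0)$ | $(e,-Q)$ |
| $\{z\}$ | $(e,0)$ | $(e,-g)$ |
| $\{a\}$ | $(0,-Q)$ | $((1+L)f,-Q)$ |
| $\{z,a\}$ | $(f,-g/(1+L))$ | $(f,-g/(1+L))$ |

Apply (2.2b) in each of the four rows and use the above identities. Whatever the current state is, one obtains
$$\begin{array}{lcl}
\text{next state }\varnothing&\Longrightarrow&Q\ge0,\ f\le0,\\
\text{next state }\{z,a\}&\Longrightarrow&Q\le0,\ f\ge0,\\
\text{next state }\{z\}&\Longrightarrow&e\ge0,\ g\ge0,\\
\text{next state }\{a\}&\Longrightarrow&e\le0,\ g\le0.
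\end{array}\tag{3.1}$$

[(a)] By (3.1), $e(t)\ge\max(0,-Q(t))$ and $e(t')\le\min(0,-Q(t'))$. The claim follows since $\operatorname{osc}Q\le\omega$.

[(b) and (c)] We distinguish three cases.

1) *The state $\{z\}$ does not occur.* The three other expressions of $(x_z,x_a)$ have oscillation $O(\omega)$. The one for $\{a\}$ differs from the one for $\varnothing$ by $(0,-Q)$, and from the one for $\{z,a\}$ by $(-f,f)$.

If $\varnothing$ occurs together with another state, then $Q\ge0$ when it is entered and $Q\le0$ when it is left, so that $|Q|\le\omega$. If $\{z,a\}$ occurs together with another state, then $f\ge0$ when it is entered and $f\le0$ when it is left, so that $|f|\le\omega$. Hence $x_z$ and $x_a$ have oscillation $O(\omega)$.

2) *Only the state $\{z\}$ occurs.* Then $x_a=0$ and $x_z=e$.

3) *The state $\{z\}$ occurs together with another state.* Then $\min(e,g)$ is nonnegative when this state is entered and nonpositive when it is left. Therefore $|\min(e,g)|\le\operatorname{osc}e+\omega$ at all times. We now use (3.1).

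- If $\varnothing$ occurs, then $Q\ge-\omega$ at all times, and $|e|\le\operatorname{osc}e+2\omega$.
- If $\{z,a\}$ occurs, then $Q\le\omega$ at all times, and $|g|\le\operatorname{osc}e+2\omega$. In that state, $x_a=O(\omega)$ and $|x_z-e|\le|g|$.
- If $\{a\}$ occurs, then $e$ takes a nonnegative and a nonpositive value, and $|e|\le\operatorname{osc}e$.

It follows that $|x_z-e|\le\operatorname{osc}e+2\omega$ at all times, and that $x_a=O(\omega)$ outside the state $\{a\}$. Together with (a), this proves (b) and (c). $\square$

## 4 Every cycle is a train

In this section, $A$ is a model matrix, $q$ is arbitrary, and $\varepsilon$ is small. We consider an orbit, scaled together with $q$ so that
$$\max_j\operatorname{osc}x_j=1.\tag{4.1}$$
Then $\operatorname{osc}e_c=O(1)$. The number $\omega_c$ of section 3 is $O(\varepsilon^2)$, and is $O(\varepsilon^3)$ when row $a_c$ of $C$ vanishes. Set $h_c:=|Q_c(0)|$.

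Call cell $c$ *positive* if $q_{a_c}>0$ and *negative* otherwise. The *rest state* of its pair is $\varnothing$ in the first case and $\{z,a\}$ in the second.

**Proposition 4.1 (trains)** *There are a number $h\ge\frac14$ and a train $X=X+n$ such that, for every $c$,*

*(a) $h_c=h+O(\varepsilon)$, and $Q_c$ has at all times the sign of $q_{a_c}\ne0$,*

*(b) the pair of cell $c$ is in the state $\{z\}$ at the times in $X+3c-1$, in the state $\{a\}$ at the times in $X+3c$, and at rest otherwise,*

*(c) the set of the times at which $b_c\in J(t)$ is $X+3c+1$ if the cell is positive, and its complement if the cell is negative,*

*(d) in a positive cell, $x_j(t)=-h+O(\varepsilon)$ whenever $j\in J(t)$; in a negative cell, $x_{z_c}=h+O(\varepsilon)$ at rest and $x_{z_c}=O(\varepsilon)$ otherwise.*

*In particular, the period of the orbit is the least period of $X$, every index enters and leaves $J(t)$, and $|x_j|\le1$ for all $j$.*

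PROOF. 1) *All the cells carry the same oscillation.* Fix $c$ and set $v:=u_{b_c}$ and $y:=\frac12v-x_{b_c}$. Thus $y=-v/2$ when $b_c\in J(t)$ and $y=v/2$ otherwise. By (2.3),
$$\operatorname{osc}(v+x_{a_c})=O(\varepsilon),\qquad\operatorname{osc}(e_{c+1}-y)=O(\varepsilon).\tag{4.2}$$
If $b_c$ never changes status, then $\operatorname{osc}y=\frac12\operatorname{osc}v$. Otherwise $v$ takes a nonnegative and a nonpositive value, and $\operatorname{osc}y\le\max|v|\le\operatorname{osc}v$. In both cases, $\operatorname{osc}x_{b_c}\le\operatorname{osc}v$. With lemma 3.1(c), we get
$$\operatorname{osc}e_{c+1}\le\operatorname{osc}x_{a_c}+O(\varepsilon)\le\operatorname{osc}e_c+O(\varepsilon).$$
Going around the ring shows that all these oscillations equal $h+O(\varepsilon)$, where $h:=\operatorname{osc}e_0$. By lemma 3.1(c) and (4.1), $1\le3h+O(\varepsilon)$, so that $h\ge\frac14$.

2) *The pairs.* Every pair is now in the second case of lemma 3.1(b). Hence $h_c=h+O(\varepsilon)$, $Q_c$ has a constant sign, and $f=-Q_c+O(\varepsilon^2)$. Until step 4, we define positive cells and rest states with the sign of $Q_c$ instead of that of $q_{a_c}$.

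By (3.1), the rest state is the only one of $\varnothing$ and $\{z,a\}$ that can occur. By the table, $\{a\}$ is followed by the rest state, and the rest state is not followed by $\{a\}$. So $\{a\}$ is always preceded by $\{z\}$.

Let $X_{3c-1}$ and $X_{3c}$ be the sets of the times at which the state is $\{z\}$ and $\{a\}$, respectively. We have shown that $X_{3c}$ is a train and that
$$X_{3c}\subset X_{3c-1}+1.\tag{4.3}$$
Lemma 3.1(a) and $\operatorname{osc}e_c=h+O(\varepsilon)$ also give
$$e_c(t)=\max e_c+O(\varepsilon)\quad\text{if }t+1\in X_{3c-1},\tag{4.4a}$$
$$e_c(t)-e_c(t+1)=h+O(\varepsilon)\quad\text{if }t+2\in X_{3c}.\tag{4.4b}$$

3) *The indices $b_c$.* Let $X_{3c+1}$ be the set of the times at which $b_c\in J(t)$ if the cell is positive, and at which $b_c\notin J(t)$ if it is negative. Let $\bar v:=\operatorname{sgn}(Q_c)\,v$. By (2.2b), $\bar v(t)\ge0$ if $t+1\in X_{3c+1}$ and $\bar v(t)\le0$ otherwise. Moreover, $y=-\bar v/2$ on $X_{3c+1}$ and $y=\bar v/2$ elsewhere. By (4.2) and lemma 3.1(b), there is a constant $\beta$ such that
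$$\bar v=-\beta+h\,\mathbf 1_{X_{3c}}+O(\varepsilon).$$
Since $\operatorname{osc}y=h+O(\varepsilon)$, step 1 shows that $b_c$ changes status and that $\max|\bar v|=h+O(\varepsilon)$. Therefore either $\beta=O(\varepsilon)$ or $\beta=h+O(\varepsilon)$.

In the first case, $y=O(\varepsilon)$ outside $X_{3c}$ and $|y|\le h/2+O(\varepsilon)$ on $X_{3c}$. As $X_{3c}$ does not contain two consecutive times, $|y(t)-y(t+1)|\le h/2+O(\varepsilon)$ for all $t$. This contradicts (4.2) and (4.4b) for cell $c+1$.

Hence $\beta=h+O(\varepsilon)$, and $\bar v<0$ outside $X_{3c}$, which gives
$$X_{3c+1}\subset X_{3c}+1.\tag{4.5}$$
It follows that $y=h/2+O(\varepsilon)$ on the nonempty set $X_{3c+1}$ and $y\le O(\varepsilon)$ elsewhere. By (4.2) and (4.4a) for cell $c+1$,
$$X_{3c+2}\subset X_{3c+1}+1.\tag{4.6}$$

4) *Conclusion.* By (4.3), (4.5), and (4.6), $X_{j+1}\subset X_j+1$ all around the ring. Counting the elements of these sets in a common period shows that all the inclusions are equalities. With $X:=X_0$, we get $X_j=X+j$ and $X+n=X$, which proves (b) and (c).

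Every index is outside $J(t)$ at some time, so that $|x_j|\le1$ by (4.1). Then $Q_c=q_{a_c}+O(\varepsilon^2)$, which completes the proof of (a).

By (3.1) and (4.4b), the value $x_{z_c}=e_c$ taken in the state $\{z\}$ is $-h+O(\varepsilon)$ in a positive cell and $O(\varepsilon)$ in a negative one. The rest of (d) follows from the table and from step 3. $\square$

Each $t\in X$ can be viewed as a token, located at index $j$ at time $t+j$. The terms of order $\varepsilon$ in $A^0$ are there to eliminate the negative cells and, when $\chi=1$, the gaps equal to 3.

**Proposition 4.2 (signs of the cells)** *In the setting of proposition 4.1,*

*(a) if $\chi=1$, no two elements of $X$ are at distance 3,*

*(b) if $X$ is not a translate of $3\mathbb Z$, all the cells $c\ne0$ are positive,*

*(c) if all the cells $c\ne0$ are positive, then $q_3\le q_{n-3}+O(\varepsilon^3)$.*

PROOF. Fix a cell $c$ and $t\in X$. Write $\varphi[i]$ for $\varphi(t+3c+i)$, drop the subscript $c$ from $z$, $a$, and $b$, and set $\gamma:=\mathbf 1_X(t+3)$. Let $\eta:=\varepsilon^3$ if $c\in\{0,m-1\}$, in which case the rows $3c,\dots,3c+3$ of $C$ vanish and $\chi_c=0$. Let $\eta:=\varepsilon^2$ otherwise.

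The pair of cell $c$ is in the state $\{a\}$ at $[0]$ and at rest at $[1]$. At $[2]$, it is in the state $\{z\}$ if $\gamma=1$ and at rest otherwise. Hence
$$x_a[0]=-Q_c(0)+O(\eta),\qquad x_a[1]=O(\eta),\qquad x_a[2]=O(\eta),$$
$$x_z[0]=0,\qquad x_z[2]-x_z[1]=-\gamma h+O(\varepsilon).$$
The pair of cell $c+1$ is in the state $\{z\}$ at $[2]$ and $\{a\}$ at $[3]$. Lemma 3.1(a) and (2.3d) yield
$$h_{c+1}\le e_{c+1}[1]-e_{c+1}[2]+O(\eta)=x_b[2]-x_b[1]-\chi_c\gamma\varepsilon h+O(\eta).$$

If cell $c$ is positive, then $x_b[2]=0$, $u_b[0]\ge0$, and $x_z[1]=0$. By (2.3b),
$$x_b[1]=u_b[1]=u_b[0]-h_c+O(\eta)\ge-h_c+O(\eta).$$
If it is negative, then $x_b[1]=0$, $u_b[0]\le0$, and $x_z[2]=(1-\gamma)h+O(\varepsilon)$. By (2.3b),
$$x_b[2]=u_b[2]\le h_c-\varepsilon_cx_z[2]+O(\eta).$$

Let $\nu_c:=1$ if $c\ne0$ and cell $c$ is negative, and $\nu_c:=0$ otherwise. In all cases,
$$h_{c+1}\le h_c-\varepsilon h\,\big(\nu_c(1-\gamma)+\chi_c\gamma\big)+O(\varepsilon^2).$$
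Sum these inequalities around the ring, with a freely chosen $t\in X$ for each cell. The nonnegative integers $\nu_c(1-\gamma)+\chi_c\gamma$ must all vanish. This proves (a). It also proves (b), since a train that is not a translate of $3\mathbb Z$ has an element with $\gamma=0$.

Under the assumption of (c), the above computation gives $h_0\le h_{m-1}+O(\varepsilon^3)$ and $h_1\le h_0+O(\varepsilon^3)$. Finally, $h_1=q_3+O(\varepsilon^3)$ and $h_{m-1}=q_{n-3}+O(\varepsilon^3)$, by (2.3c). $\square$

## 5 Prescribing the lengths

The next lemma shows how the scores decide whether a token can cross a link. It serves both to exclude cycles and to construct them.

**Lemma 5.1 (crossing a link)** *Let $X=X+n$ be a train, with no two elements at distance 3 if $\chi=1$. Let $(J(t),x(t))$ satisfy (2.2a), with $x=O(1)$. Call an index $p$ regular if $p\in J(t)$ exactly when $t\in X+p$, and $x_p(t)=-1+O(\varepsilon)$ at these times. Suppose that the nonzero entries in the rows $j$ and $j+1$ of $A^0$ and $C$ lie in regular columns. Then, for all $t\in X$,*
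$$u_{j+1}(t+j)=q_j-q_{j+1}+\varepsilon^2\psi_j(X-t)+O(\varepsilon^3).\tag{5.1}$$

PROOF. At time $t+j$, a regular index $j-d$ is in $J$ if and only if $d\in X-t$. This holds for $d=0$. It fails for $d=\pm1$ and $d=\pm2$, and for $d=3$ if $\chi=1$. So only column $j$ contributes to the rows $j$ and $j+1$ of $A^0x$, and
$$x_j=-q_j-\varepsilon^2(Cx)_j+O(\varepsilon^3),\qquad u_{j+1}=-q_{j+1}-x_j-\varepsilon^2(Cx)_{j+1}+O(\varepsilon^3).$$
By (2.1) and the definition of $C_{j_0+1,j_0}$,
$$(Cx)_{j+1}-(Cx)_j=\theta_{j,0}\,x_j+\sum_{d=3}^N\theta_{j,d}\,x_{j-d}=-\psi_j(X-t)+O(\varepsilon).$$
Combining these identities gives (5.1). $\square$

We can now prove the main result.

**Theorem 5.2 (prescribed cycle lengths)** *Let $F_1,\dots,F_r$, with $r\ge1$, be finite sets of integers larger than 2. Let $N$ be a positive common multiple of 3 and of all their elements, and let $n\ge N+r+7$ be a multiple of $N$. Then there is a symmetric positive definite matrix $M$ of order $n$ such that every $M'$ in some neighborhood of $M$ in $\mathbb R^{n\times n}$ has the following properties:*

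*(i) for every $q\in\mathbb R^n$, $\operatorname{Per}(M',q)$ is contained in one of the sets $F_l$,*

*(ii) for every $l$, $\operatorname{Per}(M',q)=F_l$ for all $q$ in some nonempty open set,*

*(iii) along every cycle, each of the $n$ indices enters and leaves $\mathcal S(x)$.*

PROOF. Take $\varepsilon$ small, and $M$ and $\mathcal U$ as in proposition 2.3. Let $A$ be the model matrix associated with $M'\in\mathcal U$, and denote by $P(q)$ the set of the periods of the orbits of $(A,q)$. It suffices to prove (i) and (iii) for orbits, and (ii) with strict orbits of the required periods. Property (iii) is contained in proposition 4.1.

[(i)] Let $q$ be such that $P(q)\ne\varnothing$. Recall that the signs of the cells depend only on $q$.

Suppose first that some cell $c\ne0$ is negative. By proposition 4.2(b), $P(q)=\{3\}$. By proposition 4.2(a), $\chi=0$, which means that 3 belongs to some $F_l$.

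Suppose now that all the cells $c\ne0$ are positive, and scale $q$ so that $q_3=1$. Consider any orbit, with train $X$. Since $q_3=h+O(\varepsilon)$ and $h\ge\frac14$ under the normalization (4.1), the two normalizations differ by a factor that is bounded above and below. Proposition 4.1 then shows that $x=O(1)$ and that the indices $2,\dots,n-2$ are regular.

Lemma 5.1 therefore applies to $j=3,\dots,n-4$, by proposition 4.2(a). For these $j$ and $t\in X$, the index $j+1$ is in $J(t+j+1)$, so that $u_{j+1}(t+j)\ge0$. Hence
$$q_{j+1}-q_j\le\varepsilon^2\psi_j(X-t)+O(\varepsilon^3)\qquad(3\le j\le n-4,\ t\in X).\tag{5.2}$$
These links include all those carrying a score. By proposition 4.2(c), the left-hand sides sum to at least $-O(\varepsilon^3)$. Since they depend neither on $t$ nor on the orbit,
$$\sum_{l=0}^r\ \min_X\ \min_{t\in X}\psi^l(X-t)\ge-O(\varepsilon),\tag{5.3}$$
where $X$ ranges over the trains of all the orbits of $(A,q)$.

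By lemma 2.1(b), each of these trains is a translate of some $k\mathbb Z$ with $k\in\mathcal D$, and $k$ is the period of its orbit. By lemma 2.1(a), the left-hand side of (5.3) then equals
$$r-\tfrac12-\#\{l\ge1:P(q)\not\subset F_l\}.$$
Thus $P(q)\subset F_l$ for at least one $l$.

[(ii)] Fix $l$. Set $\lambda_{j_0}:=r-\frac12$ and $\lambda_{j_0+i}:=-1$ for $i\in\{1,\dots,r\}\setminus\{l\}$. Set $\lambda_j:=0$ for the other indices. As $\sum_j\lambda_j=\frac12$, there is a vector $\bar q$ such that
$$\bar q_3=1,\qquad\bar q_{j+1}-\bar q_j=\varepsilon^2\Big(\lambda_j-\frac1{2n}\Big)\quad\text{for all }j\text{ modulo }n .$$
Let $q$ be any vector with $\|q-\bar q\|_\infty<\varepsilon^3$. Then $q_j=1+O(\varepsilon^2)$ for all $j$, and all the cells are positive. The proof of (i) applies to $q$ without rescaling.

If $k\in P(q)\setminus F_l$, inequality (5.2) for $j=j_0+l$ reads
$$-\frac{\varepsilon^2}{2n}\le-\varepsilon^2+O(\varepsilon^3),$$
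which is false. Hence $P(q)\subset F_l$.

Conversely, let $k\in F_l$. Note that $k$ divides $n$ and that $k\ge4$ if $\chi=1$. Define
$$J(t):=\{j:\ j\equiv t\ (\mathrm{mod}\ k)\}.$$
No off-diagonal entry of $A^0$ joins two indices of $J(t)$. So $A_{J(t)J(t)}=I+O(\varepsilon^2)$, and the node $x(t)$ exists and equals $-1+O(\varepsilon^2)$ on $J(t)$. All the indices are then regular for $X=k\mathbb Z$. Let us check that (2.2b) holds strictly.

- If $j\in J(t)$, then $u_j(t)=x_j(t)<0$ and $j\notin J(t+1)$.
- If $j\in J(t)$, then $j+1\in J(t+1)$. Since $\psi_j(k\mathbb Z)\ge\lambda_j$, formula (5.1) gives $u_{j+1}(t)\ge\varepsilon^2/(2n)+O(\varepsilon^3)>0$.
- If neither $i$ nor $i-1$ is in $J(t)$, then $i\notin J(t+1)$. By (2.3), $u_i(t)\le-\frac12+O(\varepsilon)<0$, because the only large terms, $L_cx_{a_c}$, are nonpositive.

We have obtained a strict orbit of period $k$. $\square$

**Corollary 5.3 (the cycle lengths of P-matrices)**

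*1) For a set $K$ of integers, the following conditions are equivalent:*

- *(i) $K=\operatorname{Per}(M)$ for some **P**-matrix $M$,*
- *(ii) $K=\operatorname{Per}(M)$ for some symmetric positive definite matrix $M$,*
- *(iii) $K$ is a finite subset of $\{3,4,\dots\}$.*

*2) Let $\mathcal K$ be a nonempty finite family of finite subsets of $\{3,4,\dots\}$ that is closed under taking subsets. Then there is a symmetric positive definite matrix $M$, of some order $n$, such that*
$$\{\operatorname{Per}(M,q):q\in\mathbb R^n\}=\mathcal K .$$

PROOF. 1) The implication (ii) $\Rightarrow$ (i) is clear, and (i) $\Rightarrow$ (iii) follows from [4; theorem 4.2]. For (iii) $\Rightarrow$ (ii), apply theorem 5.2 with $r=1$ and $F_1=K$.

2) Apply theorem 5.2 to the list of all the members of $\mathcal K$. $\square$

Denote by $\mathbf P_k$ the class of the nondegenerate matrices $M$ such that $k\notin\operatorname{Per}(M)$. Then $\mathbf P_2=\mathbf P$ and $\mathbf{NM}=\bigcap_{k\ge2}\mathbf P_k$.

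The characterization of $\mathbf P_2$ in [4] is local: if a 2-cycle exists, then, for a suitable $q$, there is one in which a single index changes status. The last corollary shows that this has no counterpart for any other length.

**Corollary 5.4 (no length can be dropped or localized)**

*1) For every $k\ge2$, $\ \bigcap_{j\ge2,\,j\ne k}\mathbf P_j\ne\mathbf{NM}$.*

*2) For every $k\ge3$, there are symmetric positive definite matrices $M$ of arbitrarily large order such that $\operatorname{Per}(M)=\{k\}$, every cycle changes the status of every index, and every proper principal submatrix of $M$ is in **NM**.*

PROOF. 2) Apply theorem 5.2 with $r=1$ and $F_1=\{k\}$. A cycle for a proper principal submatrix would extend by zeros to a cycle for $M$, on choosing the remaining components of $q$ large enough. The remaining indices would never enter $\mathcal S(x)$, in contradiction with theorem 5.2(iii).

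1) For $k\ge3$, use point 2. For $k=2$, the matrix $M=(-1)$ of order 1 has $\operatorname{Per}(M)=\{2\}$. $\square$

## Conclusion

For **P**-matrices, the absence of cycles of length 2 is the only constraint on the set of cycle lengths of the Newton-min algorithm. Every finite set of larger lengths occurs, already for strictly convex quadratic problems, and the lengths that can be present for the same $q$ can be prescribed as well. Since this happens on open sets of matrices and vectors, it is not an effect of ties or of coinciding nodes. Global convergence therefore cannot be characterized by excluding only some of the lengths.

Two questions are left open. For a set $K$ of lengths, our matrix has order at most $2N+7$, where $N$ is the least common multiple of 3 and the elements of $K$; we do not know the smallest possible order. Nor do we know which finite sets containing 2 are of the form $\operatorname{Per}(M)$ for a nondegenerate matrix $M$, which is then necessarily outside **P**.

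## References

[1] M. Aganagić (1984). Newton's method for linear complementarity problems. *Mathematical Programming*, 28, 349–362.

[2] I. Ben Gharbia, J.Ch. Gilbert (2012). Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Mathematical Programming*, 134, 349–364.

[3] I. Ben Gharbia, J.Ch. Gilbert (2013). An algorithmic characterization of P-matricity. *SIAM Journal on Matrix Analysis and Applications*, 34(3), 904–916.

[4] I. Ben Gharbia, J.Ch. Gilbert (2018). An algorithmic characterization of P-matricity II: adjustments, refinements, and validation. Research report, INRIA and IFP Energies Nouvelles, hal-01672197v2.

[5] W.A. Coppel (1955). The solution of equations by iteration. *Proceedings of the Cambridge Philosophical Society*, 51, 41–43.

[6] R.W. Cottle, J.-S. Pang, R.E. Stone (2009). *The Linear Complementarity Problem*. Classics in Applied Mathematics 60. SIAM, Philadelphia.

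[7] F.E. Curtis, Z. Han, D.P. Robinson (2015). A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. *Computational Optimization and Applications*, 60(2), 311–341.

[8] J. Foniok, K. Fukuda, B. Gärtner, H.-J. Lüthi (2009). Pivoting in linear complementarity: two polynomial-time cases. *Discrete & Computational Geometry*, 42, 187–205. arXiv:0807.1249.

[9] A. Griewank, J.-U. Bernt, M. Radons, T. Streubel (2015). Solving piecewise linear systems in abs-normal form. *Linear Algebra and its Applications*, 471, 500–530. arXiv:1701.00753.

[10] M. Hintermüller, K. Ito, K. Kunisch (2003). The primal-dual active set strategy as a semismooth Newton method. *SIAM Journal on Optimization*, 13, 865–888.

[11] W.D. Morris (2002). Randomized pivot algorithms for P-matrix linear complementarity problems. *Mathematical Programming*, 92, 285–296.

[12] P. Orponen (1996). The computational power of discrete Hopfield nets with hidden units. *Neural Computation*, 8, 403–415.

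[13] M. Radons, S.M. Rump (2020). Convergence results for some piecewise linear solvers. arXiv:2012.02520.

[14] A.N. Sharkovskii (1964). Coexistence of cycles of a continuous map of the line into itself. *Ukrainskii Matematicheskii Zhurnal*, 16, 61–71.

[15] A. Stickney, L. Watson (1978). Digraph models of Bard-type algorithms for the linear complementarity problem. *Mathematics of Operations Research*, 3(4), 322–333.
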